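\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tr}{tr}

\title{Almost Idempotent Nonnegative Matrices: \\ a Dimension-Free Robustness Analysis of Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix $M$ is $r$-separable exactly when $M=MX$ for a nonnegative idempotent matrix $X$ of rank $r$. Hottopixx relaxes this condition to a linear program. Its analysis assumes that a separable factorization is hidden in the data, and it loses a factor $r$. In this paper, we show that approximate idempotence by itself forces a nonnegative factorization, with no loss in the rank. If $X$ is nonnegative and bounded, and $\|X^2-X\|\le\epsilon$ in the operator norm induced by \emph{any} absolute norm, then there are nonnegative $W$ and $H$ with $X=WH+\mathcal O(\epsilon)$ and $HW=I+\mathcal O(\epsilon)$. The constants do not depend on the dimension, the rank or the norm, and the same factors work for all norms at once. Neither symmetry nor stochasticity is needed. For the $\ell_p$ norms, $X$ is moreover within $\mathcal O(\epsilon)$ of a separable matrix and within $\mathcal O(\sqrt\epsilon)$ of a nonnegative idempotent. Both exponents are optimal, and the latter statement fails for general absolute norms. As an application, we obtain a convex model that certifies near-separability and recovers the factors, with guarantees independent of $r$.
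\end{abstract}

\textbf{Keywords.} Nonnegative matrix factorization, separability, robustness to noise, idempotent matrices, Perron--Frobenius theory, absolute norms.

\section{Introduction}

Given $M\in\mathbb R^{m\times n}_+$ and an integer $r$, nonnegative matrix factorization (NMF) asks for $W\in\mathbb R^{m\times r}_+$ and $H\in\mathbb R^{r\times n}_+$ such that $M\approx WH$. The problem is NP-hard \cite{V09}, and most algorithms with guarantees rely on separability \cite{AGKM12}. We say that $M$ is \emph{$r$-separable} if $M=WH$ for some $H\in\mathbb R^{r\times n}_+$ that has a positive multiple of each unit vector among its columns. The columns of $W$ can then be found, up to scaling, among those of $M$.

Robustness results for separable NMF \cite{AGKM12,BRRT12,G13,GL14,GV14} start from a matrix $\tilde M=WH+N$ that is assumed to be close to separable, and show how to recover $W$. We study the converse question: which verifiable property of a matrix \emph{forces} such a factorization to exist, and how much is lost when this property holds only approximately?

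\subsection{Separable Matrices and Nonnegative Idempotents}\label{sec:idem}

A matrix $H\in\mathbb R^{r\times n}_+$ has a positive multiple of each unit vector among its columns if and only if $HU=I_r$ for some $U\ge0$. Indeed, if $HU=I_r$, then for each $k$ there is an $i$ with $H(k,i)U(i,k)>0$, and this forces $H(l,i)=0$ for $l\ne k$. The other direction is clear. A separable matrix $M=WH$ therefore satisfies $M=MX$, where $X=UH$ is nonnegative and idempotent. There are no other nonnegative idempotents:

\begin{theorem}[Flor \cite{F69}]\label{th:flor}
A matrix $X\in\mathbb R^{n\times n}_+$ of rank $r$ satisfies $X^2=X$ if and only if $X=WH$ for some $W\in\mathbb R^{n\times r}_+$ and $H\in\mathbb R^{r\times n}_+$ with $HW=I_r$.
\end{theorem}

Hence $M$ is $r$-separable if and only if there exists $X$ such that
\begin{equation}\label{eq:sep}
M=MX,\qquad X\ge0,\qquad X^2=X,\qquad \tr(X)=r.
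\end{equation}
The linear program Hottopixx \cite{BRRT12} drops the equation $X^2=X$ and uses the trace to limit the number of selected columns. Gillis \cite{G13} combined it with a clustering step that handles duplicated columns, and proved the following.

\begin{theorem}[\cite{G13}]\label{th:gillis}
Let $M=WH$ be $r$-separable, where the columns of $M\ge0$ and $W\ge0$ sum to one. Let $\kappa$ be the smallest $\ell_1$ distance from a column of $W$ to the cone of the other columns, and $\omega$ the smallest $\ell_1$ distance between two columns of $W$. If $\|N\|_1\le\epsilon<\frac{\omega\kappa}{99(r+1)}$, then post-processed Hottopixx recovers $W$ from $M+N$ with error at most $49(r+1)\frac\epsilon\kappa+2\epsilon$.
\end{theorem}

The factor $r$ comes from a count: to deduce from $\tr(X)=r$ that exactly $r$ clusters are present, each must carry a weight larger than $\frac r{r+1}$. It is also shown in \cite{G13} that the noise tolerance of this method does decay like $1/r$. This leads us back to the discarded equation in \eqref{eq:sep}. Is Theorem~\ref{th:flor} robust, with constants that depend neither on $n$ nor on $r$?

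\subsection{Absolute Norms and Almost Idempotent Matrices}\label{sec:prior}

Since the constants may not depend on $n$, the choice of the norm matters. A norm on $\mathbb R^n$ is \emph{absolute} if $|x|\le|y|$ implies $\|x\|\le\|y\|$. Weighted $\ell_p$ norms, mixed norms and Orlicz norms are examples. Matrices are always measured in the induced operator norm. For $K\ge1$ and $\epsilon>0$, we say that $X\in\mathbb R^{n\times n}_+$ is \emph{$(K,\epsilon)$-idempotent} if
\[
\|X\|\le K\qquad\text{and}\qquad\|X^2-X\|\le\epsilon .
\]
Such matrices also arise outside NMF. If $A\ge0$ is a transition or transfer matrix with two separated time scales, then $A^{2t}\approx A^t$ for $t$ between these scales, and a factorization of $A^t$ as in Theorem~\ref{th:flor} describes the metastable states. The classical results in this area \cite{D82,GS98,DW05} treat the number of such states as fixed.

The closest earlier result concerns stochastic matrices in the $\ell_1$ norm. Kitaev \cite{K24} proved that almost idempotent quantum channels factor approximately through a $C^*$-algebra, with an error independent of the dimension. The commutative case of his theorem answers our question for this class, and we claim no novelty for it. Earlier, Zippin \cite{Z81} had shown that the range of a projection of norm close to one on $\ell_1^n$ is almost isometric to $\ell_1^r$. Kitaev also asked whether an \emph{exact} idempotent can be found nearby; see \cite{LLR26} for an obstruction in the quantum setting.

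For symmetric matrices in the $\ell_2$ norm, the question is one of graph clustering. The published bounds that we know either lose a factor growing with $r$ \cite{LOT14,L26}, or need a spectral gap growing with $r$ \cite{LOT14,OT14}. A general absolute norm provides neither the algebra of \cite{K24} nor the variational principle used for graphs. We are not aware of an earlier dimension-free result for nonsymmetric matrices in any $\ell_p$ norm with $1<p<\infty$.

\subsection{Contribution and Outline of the Paper}

We answer the question for all absolute norms. Throughout, $c_0$ denotes a universal constant. The proofs work with $c_0=10^{-18}$, a value that we have not tried to optimize. \medskip

\noindent\textbf{(Theorem~\ref{th:main})} \emph{Let $X\ge0$ be $(K,\epsilon)$-idempotent in an absolute norm, with $\epsilon\le c_0/K$, and let $r$ be the number of its eigenvalues with real part larger than $\frac12$. Given only $X$, Algorithm~\ref{alg:main} returns $W\in\mathbb R^{n\times r}_+$ and $H\in\mathbb R^{r\times n}_+$ such that
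\[
\|X-WH\|\le160K^2\epsilon\qquad\text{and}\qquad\|HW-I_r\|\le11K\epsilon ,
\]
where $\mathbb R^r$ carries an absolute norm for which $\|W\|\le K$ and $\|H\|\le3K$.} \medskip

This can be read as a Perron--Frobenius theorem of higher rank: an almost nonnegative projection of rank $r$ has almost nonnegative rank $r$ (Corollary~\ref{cor:pf}).

Section~\ref{sec:sym} gives two elementary lemmas and uses them to find $r$ clusters of indices in the symmetric case. Section~\ref{sec:gen} contains the main argument. The norms in which $X$ is almost an idempotent contraction form a convex set, and Grothendieck's inequality shows that this set contains a weighted Euclidean norm. We find the clusters in that norm and then deform it into the norm of interest. Nonnegativity prevents the factorization from deteriorating along the way.

In Section~\ref{sec:lp}, we prove that in every $\ell_p$ norm
\begin{itemize}
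\item $X$ is within $\mathcal O(K^3\epsilon)$ of an $r$-separable matrix (Theorem~\ref{th:sep}), and
\item $X$ is within $\mathcal O(K^{7/2}\sqrt\epsilon)$ of a nonnegative idempotent (Theorem~\ref{th:idem}).
\end{itemize}
The exponents of $\epsilon$ are optimal, and the second statement is false for general absolute norms (Theorem~\ref{th:nec}). In Section~\ref{sec:model}, we return to NMF and replace the trace constraint of Hottopixx with a convex surrogate for $X^2=X$ (Theorem~\ref{th:model}).

\subsection{Notation}

Inequalities, absolute values, positive parts $x_+$ and powers of vectors are entrywise. The all-ones vector is $e$, and $\rho(A)$ is the spectral radius of $A$. For an index set $\mathcal J$, the complement is $\bar{\mathcal J}$ and the diagonal matrix with ones in the positions of $\mathcal J$ is $I_{\mathcal J}$. Submatrices are written $A(\mathcal I,\mathcal J)$, and $\off(A)$ is $A$ with its diagonal set to zero. The norm $\|A\|_p$ is induced by the $\ell_p$ norms.

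For norms induced by absolute norms, we use the following standard facts. If $|A|\le B$ then $\|A\|\le\|B\|$. The norm of a diagonal matrix is its largest entry in absolute value. For a square matrix, $\rho(A)\le\|A\|$ and $|A(k,k)|\le\|A\|$, so that $\|\off(A)\|\le2\|A\|$.

\section{Analysis in the Symmetric Case}\label{sec:sym}

\subsection{Two Consequences of Nonnegativity}

The two lemmas below do not require symmetry, and will be used again later.

Let $X\ge0$, let $\mathcal S_1,\dots,\mathcal S_s$ be disjoint index sets, and let $\rho_k=\rho(X(\mathcal S_k,\mathcal S_k))$. Suppose that $u_k$ and $v_k$ are nonnegative right and left eigenvectors of $X(\mathcal S_k,\mathcal S_k)$ for $\rho_k$, padded with zeros, such that $v_k^Tu_k=1$. We call
\[
U=[u_1,\dots,u_s],\qquad V=[v_1,\dots,v_s],\qquad R=\diag(\rho_1,\dots,\rho_s)
\]
a \emph{Perron system} of $X$. Note that $V^TU=I_s$, $XU\ge UR$ and $V^TX\ge RV^T$.

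The first lemma says that the interaction between the sets is as small as $X^2-X$, even if the sets are only roughly right. The reason is that a path of length two has two opportunities to move from one set to another.

\begin{lemma}\label{lem:leak}
Let $(U,V,R)$ be a Perron system of $X$ with $\rho_k\ge\frac34$ for all $k$, and let $T=X^2-X$. For any absolute norm on $\mathbb R^s$,
\[
\|V^TXU-R\|\le4\|V^TTU\|\qquad\text{and}\qquad\|\off(V^TX^2U)\|\le6\|V^TTU\| .
\]
\end{lemma}
\begin{proof}
For $k\ne l$, keeping only the intermediate indices in $\mathcal S_k\cup\mathcal S_l$ gives
\[
v_k^TX^2u_l\ge v_k^TXI_{\mathcal S_k}Xu_l+v_k^TXI_{\mathcal S_l}Xu_l=(\rho_k+\rho_l)\,v_k^TXu_l\ge\tfrac32\,v_k^TXu_l .
\]
Hence $0\le\off(V^TXU)\le2\off(V^TTU)$, and so $0\le\off(V^TX^2U)\le3\off(V^TTU)$. The diagonal part of $V^TXU$ is $R$, and the result follows.
\end{proof}

The second lemma turns a small interaction into disjoint supports, with a bound for each index $k$. It is in the spirit of a lemma of Dor \cite{D75}.

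\begin{lemma}\label{lem:assign}
Let $W\in\mathbb R^{n\times s}_+$ and $H\in\mathbb R^{s\times n}_+$ satisfy $\rho(\off(HW))<\theta$. There is a partition $\Omega_1,\dots,\Omega_s$ of $\{1,\dots,n\}$, possibly with empty parts, such that
\[
\sum_{i\notin\Omega_k}H(k,i)W(i,k)\le\theta\qquad\text{for all }k .
\]
\end{lemma}
\begin{proof}
Let $B=\off(HW)$ and $z=(\theta I-B)^{-1}e$. The Neumann series shows that $z>0$, and $Bz\le\theta z$. Assign each $i$ to a set $\Omega_k$ for which $W(i,k)z(k)$ is largest. Then
\[
z(k)\sum_{i\notin\Omega_k}H(k,i)W(i,k)\le\sum_iH(k,i)\sum_{l\ne k}W(i,l)z(l)=(Bz)(k)\le\theta z(k). \qedhere
\]
\end{proof}

\subsection{Cluster Identification}

In this subsection, $A$ is symmetric and nonnegative, $\Pi$ is an orthogonal projector of rank $r$, and
\begin{equation}\label{eq:sym}
\|A-\Pi\|_2\le\sigma,\qquad 0<\sigma\le10^{-7}.
\end{equation}
We add clusters one at a time, and after each addition we bring the error back to a fixed level. This pattern is borrowed from Kitaev \cite{K24}; see also Kun \cite{Ku16} for the repeated improvement of almost invariant sets in graphs.

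Let $q(f)=f^TAf$ and $d(f)=\|(I-\Pi)f\|_2$. By \eqref{eq:sym},
\begin{equation}\label{eq:qd}
\big|\,q(f)+d(f)^2-\|f\|_2^2\,\big|\le\sigma\|f\|_2^2 .
\end{equation}
Since $q(|f|)\ge q(f)$, this gives $d(|f|)^2\le d(f)^2+2\sigma\|f\|_2^2$. As $f_+=\frac12(f+|f|)$,
\begin{equation}\label{eq:abs}
d(|f|)\le d(f)+\sqrt{2\sigma}\,\|f\|_2,\qquad d(f_+)\le d(f)+\sqrt\sigma\,\|f\|_2 .
\end{equation}

We call disjoint sets $\mathcal S_1,\dots,\mathcal S_s$ \emph{$\tau$-good} if $\rho_k=\rho(A(\mathcal S_k,\mathcal S_k))\ge\tau$ for all $k$. Equivalently, each set supports a vector $f\ne0$ with $q(f)\ge\tau\|f\|_2^2$. We write $G=[g_1,\dots,g_s]$ for nonnegative unit eigenvectors of the blocks associated with the $\rho_k$, so that $(G,G,R)$ is a Perron system of $A$.

\begin{lemma}\label{lem:clean}
From $s$ sets that are $\frac34$-good, one can construct $s$ sets that are $(1-25\sigma)$-good.
\end{lemma}
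\begin{proof}
The eigenvalues of $A$ are within $\sigma$ of $\{0,1\}$, so $\|A^2-A\|_2\le2\sigma$. Let $W=AG$, with columns $w_k$. Lemma~\ref{lem:leak} gives $\|\off(W^TW)\|_2\le12\sigma$. By Lemma~\ref{lem:assign}, there are disjoint sets $\Omega_k$ such that $w_k'=I_{\Omega_k}w_k$ satisfies $\|w_k-w_k'\|_2^2\le13\sigma$. We have $\|w_k\|_2\ge g_k^Tw_k\ge\frac34$ and $d(w_k)\le\|(A-\Pi)g_k\|_2\le\sigma$. Therefore
\[
\frac{d(w_k')^2}{\|w_k'\|_2^2}\le\left(\frac{\sigma+\sqrt{13\sigma}}{\frac34-\sqrt{13\sigma}}\right)^2\le24\sigma ,
\]
and the sets $\Omega_k$ are $(1-25\sigma)$-good by \eqref{eq:qd}.
\end{proof}

Suppose that the sets are $(1-25\sigma)$-good, and let $O=\off(G^TAG)\ge0$. For all $a$, we have $a^TOa=q(Ga)-a^TRa\le26\sigma\|a\|_2^2$. The norm of a symmetric nonnegative matrix is its largest eigenvalue, so $\|O\|_2\le26\sigma$. With \eqref{eq:qd}, we obtain
\begin{equation}\label{eq:span}
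d(Ga)^2\le26\sigma\|a\|_2^2\ \text{ for }a\ge0,\qquad d(Ga)^2\le52\sigma\|a\|_2^2\ \text{ for all }a .
\end{equation}

\begin{lemma}\label{lem:split}
Let $0\le s<r$. From $s$ sets that are $(1-25\sigma)$-good, one can construct $s+1$ sets that are $\frac34$-good.
\end{lemma}
\begin{proof}
Shrink each $\mathcal S_k$ to the support of $g_k$, which does not change $\rho_k$. Since $s<r$, the range of $\Pi$ contains a unit vector $f$ with $G^Tf=0$. Let
\[
a=G^T|f|\ge0,\qquad\psi=\big(|f|-10\,Ga\big)_+ ,
\]
with $\psi=|f|$ if $s=0$. Since $\|a\|_2\le1$, Equations~\eqref{eq:abs} and \eqref{eq:span} give
\[
d(\psi)\le\sqrt{2\sigma}+10\sqrt{26\sigma}+11\sqrt\sigma\le64\sqrt\sigma .
\]

\emph{Case 1: $\|\psi\|_2\ge\frac1{20}$.} We add the support $\mathcal S_0$ of $\psi$ and remove it from the other sets. As $d(\psi)^2\le1280^2\sigma\|\psi\|_2^2\le0.17\|\psi\|_2^2$, the set $\mathcal S_0$ is $\frac34$-good by \eqref{eq:qd}. If $\mathcal S_0$ meets $\mathcal S_k$, then $a(k)>0$ and
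\[
a(k)=g_k^T|f|\ge10\,a(k)\,\|I_{\mathcal S_0}g_k\|_2^2 .
\]
Hence $g_k'=I_{\bar{\mathcal S}_0}g_k$ satisfies $\|g_k'\|_2^2\ge0.9$ and $d(g_k')\le\sqrt{26\sigma}+\sqrt{0.1}\le\frac13$. By \eqref{eq:qd}, the set $\mathcal S_k\setminus\mathcal S_0$ is $\frac34$-good.

\emph{Case 2: $\|\psi\|_2<\frac1{20}$.} We split one of the sets. Let $A_1=A-\sum_kI_{\mathcal S_k}AI_{\mathcal S_k}$, so that $0\le A_1\le A$ and $G^TA_1G=O$. With $\phi=|f|-\psi=\min(|f|,10Ga)$,
\[
f^TA_1f\le|f|^TA_1|f|=\phi^TA_1\phi+\psi^TA_1(|f|+\phi)\le2600\sigma+\frac{1+\sigma}{10}.
\]
Since $q(f)\ge1-\sigma$, the vectors $f_k=I_{\mathcal S_k}f$ satisfy $\sum_kq(f_k)>\frac34\ge\frac34\sum_k\|f_k\|_2^2$. Each $f_k$ is orthogonal to $g_k$. Therefore some block $A(\mathcal S_k,\mathcal S_k)$ has an eigenvector $y$ orthogonal to $g_k$ with eigenvalue $\lambda\ge\frac34$. Because $g_k>0$ on $\mathcal S_k$, the vector $y$ takes both signs. On $\mathcal S_k$ we have $Ay_+\ge Ay=\lambda y$, so $q(y_+)\ge\lambda\|y_+\|_2^2$, and the same holds for $(-y)_+$. We replace $\mathcal S_k$ with the supports of these two vectors.
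\end{proof}

\begin{algorithm}[ht!]
\caption{Cluster Extraction for a Symmetric Matrix\label{alg:sym}}
\begin{algorithmic}[1]
\REQUIRE $A$, $\Pi$ and $\sigma$ satisfying \eqref{eq:sym}, where $\Pi$ has rank $r$.
\ENSURE A matrix $G\in\mathbb R^{n\times r}_+$ whose columns are unit vectors with disjoint supports.
\STATE Start from the empty family of sets.
\FOR{$s=0,1,\dots,r-1$}
\STATE Apply Lemma~\ref{lem:split}, and then Lemma~\ref{lem:clean}.
\ENDFOR
\STATE Return the matrix $G$ of the final family.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:sym}
The output of Algorithm~\ref{alg:sym} satisfies $\|\Pi-GG^T\|_2\le8\sqrt\sigma$.
\end{prop}
\begin{proof}
The orthogonal projectors $\Pi$ and $GG^T$ have the same rank. Hence $\|\Pi-GG^T\|_2=\|(I-\Pi)G\|_2$, which is at most $\sqrt{52\sigma}$ by \eqref{eq:span}.
\end{proof}

\section{Dealing with Nonsymmetric Matrices and Arbitrary Norms}\label{sec:gen}

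From now on, $X\ge0$, $T=X^2-X$, and $r$ is the number of eigenvalues of $X$ with real part larger than $\frac12$, counted with algebraic multiplicity. We denote by $P$ the corresponding spectral projector, which has rank $r$.

Lemma~\ref{lem:leak} is useful only if the Perron system is bounded. For a symmetric matrix this is automatic, since $\|GG^T\|_2=1$. In general, left and right Perron vectors can be almost orthogonal, and $\|UV^T\|$ can be arbitrarily large. Bounding this norm is the main task of this section.

\subsection{Admissible Norms}

We begin with a standard estimate.

\begin{lemma}\label{lem:proj}
If $\|T\|\le\epsilon\le\frac18$ in an induced norm, then $\|P-X\|\le2\epsilon(2\|X\|+1)$.
\end{lemma}
\begin{proof}
Let $S=2X-I$, so that $S^2=I+4T$. The matrix sign function of $S$ is $S(I+4T)^{-1/2}=2P-I$, where the inverse square root is given by the binomial series. Hence
\[
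\|P-X\|\le\tfrac12\|S\|\big((1-4\epsilon)^{-1/2}-1\big)\le2\epsilon\|S\|. \qedhere
\]
\end{proof}

If $r=0$, then $P=0$ and our results hold with empty factors. We therefore assume $r\ge1$.

We call a norm \emph{$\eta$-admissible} if it is absolute and
\[
\|X\|\le1+\eta,\qquad\|T\|\le\eta .
\]
A convex combination of $\eta$-admissible norms on $\mathbb R^n$ is again $\eta$-admissible. For $\eta\le\frac18$, Lemma~\ref{lem:proj} gives
\begin{equation}\label{eq:P}
\|P-X\|\le7\eta,\qquad\|P\|\le1+8\eta .
\end{equation}

\begin{lemma}\label{lem:renorm}
If $X$ is $(K,\epsilon)$-idempotent in an absolute norm $\|\cdot\|$, there is a $K\epsilon$-admissible norm $\|\cdot\|'$ such that $\|x\|\le\|x\|'\le K\|x\|$ for all $x$.
\end{lemma}
\begin{proof}
From $X^{t+1}=X^t+X^{t-1}T$, we get $\|X^t\|\le K(1+\epsilon)^t$ by induction. Hence
\[
\|x\|'=\sup_{t\ge0}\,(1+\epsilon)^{-t}\,\big\|X^t|x|\big\|
\]
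is an absolute norm between $\|x\|$ and $K\|x\|$. Since $|Xx|\le X|x|$, we have $\|Xx\|'\le(1+\epsilon)\|x\|'$. Finally, $\|Tx\|'\le K\|Tx\|\le K\epsilon\|x\|'$.
\end{proof}

Next, we use Krivine's form of Grothendieck's inequality.

\begin{theorem}[see \cite{LT79}, Th.\ 1.f.14]\label{th:kriv}
For any absolute norm on $\mathbb R^n$, any $B\in\mathbb R^{n\times n}$ and any finite family of vectors $z_j\in\mathbb R^n$,
\[
\Big\|\Big(\sum_j|Bz_j|^2\Big)^{1/2}\Big\|\le K_G\,\|B\|\,\Big\|\Big(\sum_j|z_j|^2\Big)^{1/2}\Big\| ,
\]
where $K_G<2$ is the real Grothendieck constant.
\end{theorem}

It is known that this inequality makes operators on a lattice bounded on a weighted $\ell_2$ space \cite{JJ78,KLW23}. We need a version that keeps $X$ almost contractive.

\begin{lemma}\label{lem:weight}
If there is an $\eta$-admissible norm with $0<\eta\le\frac14$, then there is a positive diagonal matrix $D$ such that the norm $\|Dx\|_2$ is $3\sqrt\eta$-admissible.
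\end{lemma}
\begin{proof}
Let $c=(1+\sqrt\eta)^2$ and $\Phi(\Delta)=c^2\Delta-X^T\Delta X-\eta^{-1}T^T\Delta T$. We claim that $\Phi(\Delta)$ is positive definite for some diagonal $\Delta\ge0$.

Suppose not. Apply the minimax theorem to $\tr(\Phi(\Delta)Z)$, where $\Delta\ge0$ is diagonal, $Z$ is positive semidefinite, and both have trace one. It gives $Z=\sum_jz_jz_j^T\ne0$ such that
\[
c^2Z(i,i)\le(XZX^T)(i,i)+\eta^{-1}(TZT^T)(i,i)\qquad\text{for all }i .
\]
Let $y=(\sum_j|z_j|^2)^{1/2}\ne0$. Since $X\ge0$, the triangle inequality gives $(\sum_j|Xz_j|^2)^{1/2}\le Xy$. Taking square roots above,
\[
cy\le Xy+\eta^{-1/2}\Big(\sum_j|Tz_j|^2\Big)^{1/2}.
\]
In the admissible norm, Theorem~\ref{th:kriv} yields $c\|y\|\le(1+\eta+K_G\sqrt\eta)\|y\|<c\|y\|$. This contradiction proves the claim.

Such a $\Delta$ is positive definite, and we set $D=\Delta^{1/2}$. Then $\|DXD^{-1}\|_2\le c\le1+3\sqrt\eta$ and $\|DTD^{-1}\|_2\le c\sqrt\eta\le3\sqrt\eta$.
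\end{proof}

Set $\delta=3\sqrt{c_0}=3\cdot10^{-9}$. The norm $\|Dx\|_2$ is $\delta$-admissible if and only if $\Delta=D^2$ satisfies the linear matrix inequalities
\begin{equation}\label{eq:sdp}
X^T\Delta X\preceq(1+\delta)^2\Delta,\qquad T^T\Delta T\preceq\delta^2\Delta .
\end{equation}
These involve only $X$, which is why Algorithm~\ref{alg:main} does not need to know the norm.

\begin{algorithm}[ht!]
\caption{Factoring an Almost Idempotent Nonnegative Matrix\label{alg:main}}
\begin{algorithmic}[1]
\REQUIRE A matrix $X\in\mathbb R^{n\times n}_+$.
\ENSURE A Perron system $(U,V,R)$ of $X$, and nonnegative factors $W$ and $H$.
\STATE Find a diagonal $\Delta\succeq I$ satisfying \eqref{eq:sdp}. Set $D=\Delta^{1/2}$ and $Y=DXD^{-1}$.
\STATE Let $\Pi$ be the orthogonal projector onto the row space of $DPD^{-1}$.
\STATE Run Algorithm~\ref{alg:sym} on $A=Y^TY$, $\Pi$ and $\sigma=10^{-7}$. Let $\mathcal S_1,\dots,\mathcal S_r$ be the supports of the columns of its output.
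\STATE Compute a Perron system $(U,V,R)$ of $X$ on these sets.
\STATE Set $W=XU$ and $H=R^{-1}V^TX$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:start}
If there is a $c_0$-admissible norm, then all steps of Algorithm~\ref{alg:main} can be carried out. Moreover, $\rho_k\ge0.99$ for all $k$ and $\|DUV^TD^{-1}\|_2\le2$.
\end{lemma}
\begin{proof}
Step 1 is feasible by Lemma~\ref{lem:weight}. Let $\hat P=DPD^{-1}$. Since $\hat P$ is idempotent, $\hat P=\Pi+Z$ with $Z=(I-\Pi)\hat P\Pi$, and $\hat P^T\hat P=\Pi+Z^TZ$. By \eqref{eq:P}, $\|Z\|_2^2=\|\hat P\|_2^2-1\le17\delta$. Therefore
\[
\|Y^TY-\Pi\|_2\le7\delta(2+9\delta)+17\delta\le10^{-7},\qquad\|Y-\Pi\|_2\le7\delta+\sqrt{17\delta}\le0.001 .
\]
So \eqref{eq:sym} holds, and Proposition~\ref{prop:sym} gives $\|Y-GG^T\|_2\le0.01$.

Each block $Y_k=Y(\mathcal S_k,\mathcal S_k)$ is thus within $0.01$ of $g_kg_k^T$. By the Bauer--Fike theorem and the continuity of eigenvalues, $Y_k$ has an eigenvalue within $0.01$ of one. As $Y_k$ is similar to $X(\mathcal S_k,\mathcal S_k)$, we get $\rho_k\ge0.99$.

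Let $u$ and $v$ be nonnegative unit right and left eigenvectors of $Y_k$ for $\rho_k$. From $\rho_k=\|Y_ku\|_2\le g_k^Tu+0.01$, we get $\|u-g_k\|_2\le0.2$. Likewise, $\|v-g_k\|_2\le0.2$. Hence $v^Tu\ge0.92$, so the normalization in step 4 is possible. The matrix $DUV^TD^{-1}$ is block diagonal with blocks $uv^T/(v^Tu)$, each of norm at most two.
\end{proof}

\subsection{Deformation of the Norm}

Given an absolute norm on $\mathbb R^n$, we equip $\mathbb R^r$ with the norm
\begin{equation}\label{eq:normr}
\|a\|=\|Ua\| .
\end{equation}
It is absolute because the columns of $U$ have disjoint supports. With this choice, $\|U\|=1$ and $\|V^T\|=\|UV^T\|$. The next lemma shows that a bound on $\|UV^T\|$ improves itself.

\begin{lemma}\label{lem:boot}
Let $(U,V,R)$ be a Perron system of $X$ on $r$ sets with $\rho_k\ge0.99$ for all $k$, and let $W=XU$ and $H=R^{-1}V^TX$. In any $\eta$-admissible norm with $\eta\le\delta$,
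\[
\|UV^T\|\le3\qquad\Longrightarrow\qquad\|X-WH\|\le160\eta\quad\text{and}\quad\|UV^T\|\le2 .
\]
\end{lemma}
\begin{proof}
We have $\|V^TTU\|\le3\eta$. By Lemma~\ref{lem:leak} and \eqref{eq:P}, $\|V^TPU-R\|\le12\eta+21\eta$. Hence $C=R^{-1}V^TPU$ satisfies $\|C-I_r\|\le34\eta$, so it is invertible and $\|C^{-1}-I_r\|\le35\eta$.

The matrix $PUC^{-1}R^{-1}V^TP$ is idempotent of rank $r$. Its range is contained in that of $P$, and its kernel contains that of $P$. Since $P$ also has rank $r$,
\[
P=PUC^{-1}R^{-1}V^TP .
\]
Let $\Gamma=UR^{-1}V^T$, so that $WH=X\Gamma X$ and $\|\Gamma\|=\|R^{-1}V^T\|\le3.04$. Then
\begin{align*}
\|X-WH\|&\le\|X-P\|+\|P-P\Gamma P\|+\|P\Gamma P-X\Gamma X\|\\
&\le7\eta+3.04\cdot35\eta\,(1+8\eta)^2+3.04\cdot7\eta\,(2+9\eta)\le160\eta .
\end{align*}
Finally, $W\ge UR$ and $H\ge V^T$ give $0\le0.99\,UV^T\le WH$. Since the norm is absolute,
\[
\|UV^T\|\le\frac{\|WH\|}{0.99}\le\frac{1+161\eta}{0.99}\le2. \qedhere
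\]
\end{proof}

\begin{theorem}\label{th:main}
Let $X\ge0$ be $(K,\epsilon)$-idempotent in an absolute norm, with $\epsilon\le c_0/K$. Then Algorithm~\ref{alg:main} returns $W\in\mathbb R^{n\times r}_+$ and $H\in\mathbb R^{r\times n}_+$ such that, with the norm \eqref{eq:normr} on $\mathbb R^r$,
\[
\|X-WH\|\le160K^2\epsilon,\qquad\|HW-I_r\|\le11K\epsilon,\qquad\|HU-I_r\|\le9K\epsilon .
\]
Moreover, $\|W\|\le K$, $\|H\|\le3K$ and $\|V^T\|\le2K$. The same output satisfies these bounds for every norm, $K$ and $\epsilon$ that meet the assumption.
\end{theorem}
\begin{proof}
Let $\|\cdot\|'$ be the $K\epsilon$-admissible norm of Lemma~\ref{lem:renorm}. As $K\epsilon\le c_0$, Lemma~\ref{lem:start} applies. For $0\le t\le1$, the norm
\[
\|x\|_{(t)}=(1-t)\|Dx\|_2+t\|x\|'
\]
is $\delta$-admissible. The function
\[
t\mapsto\|UV^T\|_{(t)}=\max_{\|x\|_2=1}\frac{\|UV^Tx\|_{(t)}}{\|x\|_{(t)}}
\]
is continuous on $[0,1]$. It is at most two at $t=0$ by Lemma~\ref{lem:start}, and it takes no value in $(2,3]$ by Lemma~\ref{lem:boot}. Hence $\|UV^T\|'\le2$. Applying Lemma~\ref{lem:boot} to $\|\cdot\|'$ with $\eta=K\epsilon$ gives $\|X-WH\|'\le160K\epsilon$.

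We now return to the original norm, using $\|B\|\le K\|B\|'$ for $B\in\mathbb R^{n\times n}$. This gives $\|X-WH\|\le160K^2\epsilon$ and $\|V^T\|\le2K$, as well as
\[
\|H\|\le\frac{\|UV^TX\|}{0.99}\le\frac{2K(1+K\epsilon)}{0.99}\le3K .
\]
Clearly $\|W\|\le K$. Finally, $\|V^TTU\|\le2K\epsilon$, while
\[
HU-I_r=R^{-1}(V^TXU-R),\qquad HW-HU=R^{-1}V^TTU .
\]
By Lemma~\ref{lem:leak}, $\|HU-I_r\|\le8K\epsilon/0.99$ and $\|HW-I_r\|\le10K\epsilon/0.99$. The last claim holds because the algorithm uses only $X$.
\end{proof}

\begin{corollary}\label{cor:pf}
Let $Q$ be a real idempotent matrix of rank $r$, and let $X\ge0$. Suppose that, in an absolute norm, $\|Q\|\le K$, $\|X\|\le K$ and $\|Q-X\|\le\epsilon\le c_0/(3K^2)$. Then $\|Q-WH\|\le500K^3\epsilon$ for some $W\in\mathbb R^{n\times r}_+$ and $H\in\mathbb R^{r\times n}_+$.
\end{corollary}
\begin{proof}
Since $T=X(X-Q)+(X-Q)(Q-I)$, the matrix $X$ is $(K,3K\epsilon)$-idempotent. Lemma~\ref{lem:proj} gives $\|P-Q\|<1$, so $P$ and $Q$ have the same rank. The result follows from Theorem~\ref{th:main}.
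\end{proof}

\begin{remark}[Conditioning]
The conditioning of $W$ is a conclusion of Theorem~\ref{th:main}. Indeed, $\|Wa\|\ge\|HWa\|/(3K)\ge\|a\|/(4K)$ for all $a$.
\end{remark}

\begin{remark}[Metastability]
Take $X=A^t$ for some $A\ge0$. Whenever $A^t$ is bounded and $A^{2t}\approx A^t$, Theorem~\ref{th:main} writes $A^t$ approximately as a sum of $r$ nonnegative phases that barely interact. This covers nonreversible chains in weighted norms and processes that do not conserve mass, with any number of phases.
\end{remark}

\begin{remark}[Computational Cost]
Algorithm~\ref{alg:main} solves one semidefinite feasibility problem in $n$ variables, followed by $\mathcal O(r)$ rounds of eigenvector computations and linear solves. We state it in exact arithmetic and do not analyze rounding errors.
\end{remark}

\section{Exact Separability and Exact Idempotents}\label{sec:lp}

We now turn the approximate identities $HU\approx I_r$ and $HW\approx I_r$ into exact ones, for the $\ell_p$ norms with $1\le p\le\infty$. We scale the columns of $U$ to have unit $\ell_p$ norm, and scale $V$, $W$ and $H$ accordingly. The norm \eqref{eq:normr} is then the $\ell_p$ norm.

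\subsection{Post-Processing in the $\ell_p$ Norms}

If two nonnegative matrices have product zero, then each inner index gives a zero column of the first or a zero row of the second. This fact has a lossless quantitative form, whose proof uses the Schur test.

\begin{lemma}\label{lem:cut}
Let $F\ge0$ have $n$ columns and $B\ge0$ have $n$ rows. If $\|FB\|_p\le\alpha\beta$ with $\alpha,\beta>0$, then there is a set $\mathcal J\subseteq\{1,\dots,n\}$ such that
\[
\|FI_{\mathcal J}\|_p\le\alpha\qquad\text{and}\qquad\|I_{\bar{\mathcal J}}B\|_p\le\beta .
\]
\end{lemma}
\begin{proof}
There are finitely many sets $\mathcal J$, and the norms are continuous in the entries and in $1/p$. By a limiting argument, we may therefore assume that $1<p<\infty$ and that $F$ and $B$ are positive. By scaling, we may assume that $\alpha=\beta=1$. Let $p'=p/(p-1)$.

Let $w\ge0$ maximize $\|FBw\|_p$ on the unit sphere, and set $z=Bw>0$ and $y=F^T(Fz)^{p-1}>0$. The first-order optimality condition reads $B^Ty=\|FB\|_p^p\,w^{p-1}$. Hence $B(B^Ty)^{p'-1}\le Bw=z$. Let $\mathcal J=\{i\mid y(i)\le z(i)^{p-1}\}$. For $x\ge0$ supported on $\mathcal J$, H\"older's inequality gives
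\[
\|Fx\|_p^p\le\sum_j(Fz)(j)^{p-1}\sum_iF(j,i)\frac{x(i)^p}{z(i)^{p-1}}=\sum_i\frac{y(i)}{z(i)^{p-1}}\,x(i)^p\le\|x\|_p^p .
\]
On $\bar{\mathcal J}$ we have $z(i)<y(i)^{p'-1}$. For $x\ge0$ supported on $\bar{\mathcal J}$, the same computation gives
\[
\|B^Tx\|_{p'}^{p'}\le\sum_i\frac{\big(B(B^Ty)^{p'-1}\big)(i)}{y(i)^{p'-1}}\,x(i)^{p'}\le\|x\|_{p'}^{p'} .
\]
Thus $\|FI_{\mathcal J}\|_p\le1$ and $\|I_{\bar{\mathcal J}}B\|_p=\|B^TI_{\bar{\mathcal J}}\|_{p'}\le1$.
\end{proof}

\begin{theorem}\label{th:sep}
Let $X\ge0$ be $(K,\epsilon)$-idempotent in the $\ell_p$ norm with $\epsilon\le c_0/K$, and let $W$ and $H$ be as above. There are matrices $0\le H'\le H$ and $U'\ge0$ such that
\[
H'U'=I_r,\qquad\|U'\|_p\le2,\qquad\|H-H'\|_p\le36K^2\epsilon .
\]
In particular, $WH'$ is $r$-separable and $\|X-WH'\|_p\le200K^3\epsilon$.
\end{theorem}
\begin{proof}
The matrix $F=H-V^T$ is nonnegative, and $\|FU\|_p=\|HU-I_r\|_p\le9K\epsilon$. By Lemma~\ref{lem:cut}, there is a set $\mathcal J$ with $\|FI_{\mathcal J}\|_p\le36K^2\epsilon$ and $\|I_{\bar{\mathcal J}}U\|_p\le\frac1{4K}$. Let $H'=V^T+FI_{\bar{\mathcal J}}$. Then $\Lambda=H'I_{\mathcal J}U=V^TI_{\mathcal J}U$ is diagonal, and
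\[
\|I_r-\Lambda\|_p=\|V^TI_{\bar{\mathcal J}}U\|_p\le\tfrac12 .
\]
We take $U'=I_{\mathcal J}U\Lambda^{-1}$. Separability follows from Section~\ref{sec:idem}, and $\|X-WH'\|_p\le160K^2\epsilon+36K^3\epsilon$.
\end{proof}

The bound on $U'$ ensures that the pure columns of $H'$ carry substantial weight. Without it, separability could be obtained from columns of negligible norm.

\begin{theorem}\label{th:idem}
Let $X\ge0$ be $(K,\epsilon)$-idempotent in the $\ell_p$ norm with $\epsilon\le c_0/K^3$. There is a nonnegative idempotent $E$ of rank $r$ such that
\[
\|X-E\|_p\le500K^{7/2}\sqrt\epsilon .
\]
\end{theorem}
\begin{proof}
Let $\theta=11K\epsilon$, so that $\|\off(HW)\|_p\le2\theta$. Let $\Omega_1,\dots,\Omega_r$ be given by Lemma~\ref{lem:assign} with parameter $3\theta$. Write $W=W_{\rm in}+W_{\rm out}$ and $H=H_{\rm in}+H_{\rm out}$, where $W_{\rm in}$ and $H_{\rm in}$ keep the entries $W(i,k)$ and $H(k,i)$ with $i\in\Omega_k$.

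Both $HW_{\rm out}$ and $H_{\rm out}W$ are bounded entrywise by $\off(HW)+3\theta I_r$, so their norms are at most $5\theta$. Let $\alpha=\sqrt{5\theta}$. Two applications of Lemma~\ref{lem:cut} give sets $\mathcal I$ and $\mathcal J$ such that each of
\[
HI_{\mathcal I},\qquad I_{\bar{\mathcal I}}W_{\rm out},\qquad H_{\rm out}I_{\bar{\mathcal J}},\qquad I_{\mathcal J}W
\]
has norm at most $\alpha$. We delete these entries, that is, we set
\[
\hat W=I_{\bar{\mathcal J}}(W_{\rm in}+I_{\mathcal I}W_{\rm out}),\qquad\hat H=(H_{\rm in}+H_{\rm out}I_{\mathcal J})I_{\bar{\mathcal I}} .
\]
Then $0\le\hat W\le W$ and $0\le\hat H\le H$, and both differences have norm at most $2\alpha$. It follows that $\|\hat W\hat H-WH\|_p$ and $\|\hat H\hat W-HW\|_p$ are at most $8K\alpha$.

The matrix $\Lambda=\hat H\hat W=H_{\rm in}I_{\bar{\mathcal I}\cap\bar{\mathcal J}}W_{\rm in}$ is diagonal, and $\|\Lambda-I_r\|_p\le\theta+8K\alpha\le9K\alpha\le\frac12$. Therefore $E=\hat W\Lambda^{-1}\hat H$ is a nonnegative idempotent of rank $r$, and
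\[
\|X-E\|_p\le160K^2\epsilon+8K\alpha+3K^2\cdot18K\alpha\le500K^{7/2}\sqrt\epsilon. \qedhere
\]
\end{proof}

For $\epsilon>c_0/K^3$, the idempotent $E=0$ is at distance at most $c_0^{-1/2}K^{5/2}\sqrt\epsilon$ from $X$. The distance from $X$ to the nonnegative idempotents is thus $\mathcal O(K^{7/2}\sqrt\epsilon)$ for every $\epsilon$.

\subsection{Necessary Conditions}

The next result shows that the exponents of $\epsilon$ cannot be improved. It also shows that, for general absolute norms, one cannot require $HW=I_r$ in Theorem~\ref{th:main}.

\begin{theorem}\label{th:nec}
Let $0<\epsilon\le\frac14$.
\begin{enumerate}
\item[(a)] There is a matrix $X\ge0$ with $r=1$ which, in every $\ell_p$ norm, is $(1,\epsilon)$-idempotent and at distance at least $\epsilon$ from all matrices of rank at most one.
\item[(b)] There is a matrix $X\ge0$ which, in every $\ell_p$ norm, is $(2,\epsilon)$-idempotent and at distance at least $\sqrt\epsilon$ from all nonnegative idempotents.
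\item[(c)] There are an absolute norm and a $(2,\epsilon)$-idempotent matrix $X\ge0$ at distance at least $\frac12$ from all nonnegative idempotents.
\end{enumerate}
\end{theorem}
\begin{proof}
The constructions are given in Appendix~\ref{app:nec}.
\end{proof}

\section{A Convex Model for Near-Separable NMF}\label{sec:model}

The equation $X^2=X$ is not convex. However, it follows from $M=MX$ as soon as $X=LM$ for some matrix $L$, and this is a linear condition. Given $\tilde M\in\mathbb R^{m\times n}$, a noise level $\epsilon>0$ and $K\ge1$, we therefore consider
\begin{equation}\label{eq:model}
\begin{aligned}
\min_{X\in\mathbb R^{n\times n}_+,\ L\in\mathbb R^{n\times m}}\quad&\|X-L\tilde M\|_p+\epsilon\|L\|_p\\
\text{such that}\quad&\|\tilde M-\tilde MX\|_p\le(1+K)\epsilon,\qquad\|X\|_p\le K .
\end{aligned}
\end{equation}
This is a linear program for $p=1$ and a semidefinite program for $p=2$. It involves neither the rank nor the conditioning. Below, the constants in $\mathcal O_K(\cdot)$ and the constant $c_K>0$ depend only on $K$.

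\begin{theorem}\label{th:model}
Let $(X,L)$ be an optimal solution of \eqref{eq:model}.
\begin{enumerate}
\item[(a)] If the optimal value is at most $\nu$, where $0<\nu\le c_0/(2K^2)$, then Theorem~\ref{th:sep} applies to $X$. The separable matrix $(\tilde MU')H'$ satisfies
\[
\|\tilde M-\tilde MU'H'\|_p=\mathcal O_K\big(\epsilon+\nu\|\tilde M\|_p\big).
\]
\item[(b)] Suppose that $\tilde M=W_0H_0+N$, where $H_0\ge0$ has a right inverse $U_0\ge0$, $W_0$ has a left inverse $L_0$, and
\[
\|N\|_p\le\epsilon,\quad\|W_0\|_p\le1,\quad\|U_0\|_p\le1,\quad\|H_0\|_p\le K,\quad\|L_0\|_p\le\gamma .
\]
Then the optimal value is at most $2\gamma\epsilon$. If $\gamma\epsilon\le c_K$, then $H'$ has as many rows as $H_0$, and there is a positively scaled permutation matrix $Q$, with $\|Q\|_p+\|Q^{-1}\|_p=\mathcal O_K(1)$, such that
\[
\|\tilde MU'Q-W_0\|_p+\|Q^{-1}H'-H_0\|_p=\mathcal O_K(\gamma\epsilon).
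\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The identity
\[
X^2-X=(X-L\tilde M)(X-I)+L(\tilde MX-\tilde M)
\]
shows that $X$ is $(K,2K\nu)$-idempotent. Since $H'(I-U'H')=0$,
\[
\tilde M(I-U'H')=\big[(\tilde M-\tilde MX)+\tilde M(X-WH')\big](I-U'H') .
\]
The bound follows from Theorem~\ref{th:sep} and $\|U'H'\|_p\le6K$.

(b) The pair $(U_0H_0,U_0L_0)$ is feasible, with value at most $2\gamma\epsilon$. For $c_K$ small enough, (a) applies with $\nu=2\gamma\epsilon$. Note that $\gamma\ge1$, and write $\approx$ for equality up to $\mathcal O_K(\gamma\epsilon)$ in norm. Theorems~\ref{th:main} and \ref{th:sep} give $X\approx WH'$ and $H'W\approx I$, so $H'X\approx H'$. Moreover,
\begin{align*}
H_0(I-X)&=L_0(\tilde M-N)(I-X)\approx0,\\
X(I-U_0H_0)&=(X-L\tilde M+LN)(I-U_0H_0)\approx0 .
\end{align*}
Let $C_1=H_0U'$ and $C_2=H'U_0$, which are nonnegative with norms $\mathcal O_K(1)$. The first relation gives $H_0\approx H_0WH'$. Multiplying by $U'$ gives $C_1\approx H_0W$, and so $H_0\approx C_1H'$. The second relation gives $H'\approx H'XU_0H_0\approx C_2H_0$. Multiplying these by $U_0$ and $U'$, respectively, we obtain $C_1C_2\approx I$ and $C_2C_1\approx I$. For $c_K$ small enough both products are invertible, so $C_1$ and $C_2$ are square.

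Lemma~\ref{lem:assign} now gives a partition of $\{1,\dots,r\}$ with $\sum_{i\in\Omega_k}C_1(k,i)C_2(i,k)\ge\frac12$ for all $k$. Its $r$ parts are nonempty, hence singletons. After reordering the rows of $H'$ and the columns of $U'$, we have $C_1(k,k)C_2(k,k)\ge\frac12$. The diagonal parts $Q_1$ of $C_1$ and $Q$ of $C_2$ therefore have inverses of norm $\mathcal O_K(1)$. Since
\[
0\le Q_1\off(C_2)\le\off(C_1C_2)\approx0 ,
\]
we get $C_2\approx Q$. Hence $H'\approx QH_0$ and $\tilde MU'Q\approx W_0C_1C_2\approx W_0$.
\end{proof}

\subsection{Comparison with Hottopixx}

Part (a) of Theorem~\ref{th:model} makes no assumption on the data: a small optimal value is a certificate of near-separability.

For $p=1$ and $K=1$, part (b) covers the matrices of Theorem~\ref{th:gillis} for which $W$ has full column rank, with arbitrary duplicates and near duplicates. It tolerates noise of order $1/\gamma$ with error $\mathcal O(\gamma\epsilon)$, while Theorem~\ref{th:gillis} tolerates noise of order $\omega\kappa/r$ with error $\mathcal O(r\epsilon/\kappa)$. The factors $r$ and $\omega$ have disappeared. On the other hand, $\gamma$ is at least $1/\kappa$ and can be much larger, and our constants are much worse, so neither result contains the other.

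Part (b) also holds for every other value of $p$. In that case duplicates help, because $U_0$ can average over them. For example, if $p=2$ and the columns of $H_0$ are scaled unit vectors in $r$ groups of equal size, then one can take $K=1$. The noise is then compared with the smallest nonzero singular value of $W_0H_0$, which can far exceed the norm of each column.

\section{Conclusion and Further Work}

We have shown that an almost idempotent nonnegative matrix has an approximate nonnegative factorization with almost inverse factors, in every absolute norm and with no loss in the dimension or the rank (Theorem~\ref{th:main}). In the $\ell_p$ norms, it is also close to a separable matrix and to a nonnegative idempotent, with optimal exponents (Theorems~\ref{th:sep}, \ref{th:idem} and \ref{th:nec}).

Our value of $c_0$ is far too small to guide computations, and the best threshold and the best dependence on $K$ remain to be found. We also do not know which absolute norms, besides the weighted $\ell_p$ norms, satisfy Theorem~\ref{th:idem}. Finally, Corollary~\ref{cor:pf} assumes that the projection $Q$ is close to a nonnegative matrix. It would be interesting to know whether it is enough that $Qx$ be within $\epsilon\|x\|$ of the nonnegative orthant for every $x\ge0$.

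\appendix

\section{Proof of Theorem~\ref{th:nec}}\label{app:nec}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:nec}}]
For (a), take $X=\diag(1,\epsilon)$. A matrix $B$ of rank at most one has a kernel vector $x\ne0$, and $\|(X-B)x\|_p=\|Xx\|_p\ge\epsilon\|x\|_p$.

For (b) and (c), let $E\ge0$ be idempotent and let $i,j,k$ be distinct indices. Then
\[
E(i,j)=E^2(i,j)\ge\big(E(i,i)+E(j,j)\big)E(i,j)+E(i,k)E(k,j),
\]
and therefore
\begin{equation}\label{eq:obs}
E(i,i)+E(j,j)\ge1\qquad\Longrightarrow\qquad E(i,k)E(k,j)=0 .
\end{equation}

For (b), let $t=\sqrt\epsilon\le\frac12$ and
\[
X=\begin{pmatrix}1&0&t\\0&1&0\\0&t&0\end{pmatrix}.
\]
Then $\|X\|_p\le1+t$, and the only nonzero entry of $X^2-X$ is $t^2$, in position $(1,2)$. If $\|E-X\|_p<t$, then each entry of $E-X$ is smaller than $t$ in absolute value. This contradicts \eqref{eq:obs} with $(i,j,k)=(1,2,3)$.

For (c), take an integer $s\ge1/\epsilon$. For $x=(x_1,x_2,x_3)\in\mathbb R^s\times\mathbb R\times\mathbb R^s$, let
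\[
\|x\|=\|x_1\|_\infty+|x_2|+\|x_3\|_1,\qquad X=\begin{pmatrix}I_s&0&I_s\\0&1&0\\0&\frac1se&0\end{pmatrix}.
\]
Then $\|X\|\le2$ and $(X^2-X)x=(\frac{x_2}se,0,0)$, so $\|X^2-X\|=\frac1s\le\epsilon$. Suppose that $\|E-X\|<\frac12$, so that each entry of $E-X$ is smaller than $\frac12$ in absolute value. Let $j$ be the index of $x_2$. The third block of $X(:,j)$ has $\ell_1$ norm one, so $E(k,j)>0$ for some $k$ in that block. Let $i$ be the corresponding index in the first block. Then $E(i,i)$, $E(j,j)$ and $E(i,k)$ all exceed $\frac12$, which contradicts \eqref{eq:obs}.
\end{proof}

\end{document}
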